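\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\lh}{\lambda_{\mathrm h}}
\newcommand{\lext}{\hat\lambda_{\mathrm{ext}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Confidence Bounds for Total Variation When the Kernel Projection Cannot Be Learned: Minimax Bounds in Powers of $\log^* N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

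\begin{abstract}
A high-probability lower bound (HPLB) for the total variation distance is usually computed from a projection fitted on separate data. We study what can be certified when the samples are too small to fit one. The benchmark is one minus the hinge risk of a function $\rho$ in the Hilbert space $\Hs$ of a bounded kernel. Its difficulty is measured by $K=\|\rho\|_{L^2}^2+\|\rho\|_{\Hs}^2/N$, where $N$ is the total size of two samples of comparable size. Already for constant $K$, fitted projections can miss the benchmark by a constant. We construct an HPLB, valid for all distributions and sample sizes, whose expected shortfall is $O((1+K)/\sqrt{\log^*N})$ for every bounded kernel and every pair of distributions. Here $\log^*$ is the inverse of the tower function. We then prove that $\log^*$ belongs to the problem. For the linear and the Gaussian kernel on the unit ball of $\ell^2$ and $K\ge1$, every HPLB has worst-case shortfall at least of order $\min\{1,K/(\log^*N)^{14}\}$. Certification is thus strictly easier than learning, but the factor $\log N$ that is gained on finite alphabets shrinks to a power of $\log^*N$. The two exponents do not match, and the estimator is of theoretical interest only.
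\end{abstract}

\noindent\textbf{Keywords:} two-sample testing, total variation, classification, kernel methods, minimax rates

\section{Introduction}\label{sec:intro}

A two-sample test decides whether two distributions $P$ and $Q$ differ. To say by how much they differ, N\"af, Michel and Meinshausen \cite{NMM} proposed to report a statistic $\hat\lambda$ with
\[
\Prob\big(\hat\lambda>\TV(P,Q)\big)\le\alpha,\qquad \TV(P,Q)=\sup_A|P(A)-Q(A)|,
\]
which they call a high-probability lower bound (HPLB). It certifies a fraction of each population that has no counterpart in the other. Without assumptions on $P$ and $Q$, only this one-sided form of inference is informative \cite{Donoho,HoreBarber}.

Their bounds pass through a real-valued projection $\rho$, using $\TV(\rho_\#P,\rho_\#Q)\le\TV(P,Q)$. A classifier fitted on one part of the data supplies $\rho$, and the other part is used to compare the projected laws. The theory in \cite{NMM} is about making the best use of a given $\rho$. The loss that comes from having to find $\rho$ is left aside, and in high dimension this loss can be the whole distance.

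This paper is about that loss. Suppose that a standard class of projections, a ball in a reproducing kernel Hilbert space, contains one that separates $P$ from $Q$ well, but that there are too few observations to learn it. Can an HPLB still certify the distance that this projection would reveal? We show that the answer is yes for all $P$ and $Q$, provided that the projection has bounded mean square and that the sample size falls short by a bounded or very slowly growing factor. We also show that, in the worst case, the error of the best procedure decays only as a power of $\log^*N$, the number of times that the logarithm must be applied to the sample size $N$ to bring it down to one.

\subsection{Toy motivating example}\label{sec:toy}

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$ and let $\varepsilon_1,\dots,\varepsilon_d$ be unknown signs. Take $Q$ uniform on the points $\varepsilon_je_j$ and $P$ uniform on the points $-\varepsilon_je_j$. The linear function with coefficient vector $w=\sum_j\varepsilon_je_j$ equals $1$ under $Q$ and $-1$ under $P$, and $|w|^2=d$. If $N$ is much smaller than $d$, most signs are never observed and no fitted classifier is noticeably better than chance.

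The distance can be certified all the same. On an alphabet of size $d$, total variation can be estimated from $N\gg d/\log d$ observations \cite{VV,JHW}, by counting repeated letters. Certification therefore gains a factor $\log N$ over learning.

This argument needs exact repetitions, which continuous data do not have. One could expect either that inner products can replace repetitions, so that the factor $\log N$ survives for general kernels, or that nothing is gained in general. Our results show that neither is the case.

\subsection{Contribution and relation to other work}

Inouzhe \cite{Inouzhe} recently gave finite-sample HPLBs based on a trimmed kernel witness. The witness is fitted on part of the data, so these bounds also require a projection that can be learned. Kong and Valiant \cite{KV} showed that the error of the best linear classifier can be estimated with polynomially fewer observations than learning needs, for Gaussian covariates and logistic labels. They remark that such results for classification appear to need stringent assumptions. For halfspaces without a margin condition, Chen et al.\ \cite{Chen} proved that distribution-free testing is as hard as learning. Our contributions are the following, with $K=\|\rho\|_{L^2}^2+\|\rho\|_\Hs^2/N$ and two samples of comparable size.

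\begin{itemize}
\item[] \textbf{An HPLB that does not learn the projection:} For every bounded kernel we construct an HPLB that falls short of one minus the hinge risk of any $\rho\in\Hs$ by at most $C(1+K)/\sqrt{\log^*N}$ in expectation (Theorem~\ref{thm:upper}). Nothing is assumed about $P$ and $Q$.
\item[] \textbf{A lower bound of the same type:} For the linear and the Gaussian kernel on the unit ball of $\ell^2$ and $K\ge1$, every HPLB has worst-case shortfall at least of order $\min\{1,K/(\log^*N)^{14}\}$. For $K$ of order $(\log^*N)^{14}$, every HPLB is close to zero on some almost perfectly separated pair (Theorem~\ref{thm:lower}). The finite-alphabet lower bounds give no such obstruction until $K$ is of order $\log N$.
\item[] \textbf{A resampling principle:} Any Lipschitz function of the expectation of a bounded statistic of $n$ observations can be estimated with small bias from $2n$ observations, for large $n$, by a statistic whose range does not depend on $n$ (Proposition~\ref{prop:resample}).
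\end{itemize}

On the technical side, the resampling principle rests on Stein's theorem on the analyticity of symmetric Markov semigroups \cite{Stein}. It is an extrapolation in the tradition of Good and Toulmin \cite{GT}; complex analysis is used for a related purpose in \cite{PSW}. The lower bound combines moment matching \cite{LNS,CaiLow}, hidden directions \cite{DKS}, and a chain of the kind used in lower bounds for first-order optimization \cite{Nesterov}. We analyse it with Lata{\l}a's high-temperature argument from spin glass theory \cite[Section~1.4]{Talagrand}. Overlaps in related spiked matrix models are studied in \cite{EJ,BR}.

Section~\ref{sec:meth} defines the benchmark and the estimator, and Section~\ref{sec:guar} states the guarantees. Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Theory and methodology}\label{sec:meth}

\textbf{Setup and notation:} We observe independent iid samples $X_1,\dots,X_m$ from $P$ and $Y_1,\dots,Y_{N-m}$ from $Q$ on a measurable space $\X$. Throughout, $\vartheta N\le m\le N/2$ for a fixed $\vartheta>0$, and $\lambda=\TV(P,Q)$. A bounded kernel is given by a measurable feature map $\varphi$ from $\X$ to the unit ball of its reproducing kernel Hilbert space $\Hs$, assumed separable, so that $\rho(z)=\ip{\rho}{\varphi(z)}$. We write $\|\rho\|_2$ for the norm in $L^2((P+Q)/2)$, and $\clip(x)=\max\{-1,\min\{x,1\}\}$. The symbol $\log$ is the logarithm to base two, $\log^{(j)}$ is its $j$-fold iterate, and $\log^*x$ is the least $j\ge0$ with $\log^{(j)}x\le1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

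\begin{definition}[\cite{NMM}]
A possibly randomized statistic $\hat\lambda$ is an HPLB at level $\alpha\in(0,1)$ if $\Prob(\hat\lambda>\lambda)\le\alpha$ for all $P$ and $Q$ on $\X$.
\end{definition}

The negative results concern two kernels on the unit ball of $\ell^2$, the linear kernel $\ip z{z'}$ and the Gaussian kernel $\exp(-|z-z'|^2/2)$. We call them the \emph{standard kernels}. For both, and for each $w\in\ell^2$, the space $\Hs$ contains
\begin{equation}\label{eq:rhow}
\rho_w(z)=\gamma(z)\ip wz,\qquad\text{with}\quad 1\le\gamma\le2,\quad \|\rho_w\|_\Hs^2\le3|w|^2 .
\end{equation}
For the linear kernel take $\gamma=1$. For the Gaussian kernel take $\gamma(z)=\exp((1-|z|^2)/2)$ and use the term of degree one in the expansion of $\exp\ip z{z'}$.

\subsection{Benchmark and minimax shortfall}

For a projection $\rho$, consider the separation achieved by its best cutoff and its hinge value,
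\[
\lambda(\rho)=\sup_t|Q(\rho>t)-P(\rho>t)|,\qquad
\lh(\rho)=1-\tfrac12\E(1+\rho(X_1))_+-\tfrac12\E(1-\rho(Y_1))_+ .
\]
The support vector machine maximizes a penalized empirical version of $\lh$. Since $1-(1-x)_+\le\clip(x)$,
\[
\lh(\rho)\le\frac12\int\clip(\rho)\,d(Q-P)=\frac12\int_{-1}^1\big(Q(\rho>t)-P(\rho>t)\big)\,dt\le\lambda(\rho)\le\lambda .
\]
If $\rho$ takes values in $[-1,1]$, then $\lh(\rho)=\frac12\int\rho\,d(Q-P)$ and $\|\rho\|_2\le1$. In particular $\lh=\lambda$ for the Bayes classifier, and $\sup_{\rho\in\Hs}\lh(\rho)=\lambda$ whenever $\Hs$ is dense in $L^1(P+Q)$.

\begin{definition}
The complexity of $\rho\in\Hs$ is $K_N(\rho)=\|\rho\|_2^2+\|\rho\|_\Hs^2/N$. The minimax shortfall at complexity $K$ is
\[
\mathcal R_N(K)=\inf_{\hat\lambda}\ \sup_{P,\,Q,\,\rho\,:\,K_N(\rho)\le K}\ \E\big(\lh(\rho)-\hat\lambda\big)_+ ,
\]
where the infimum is over all HPLBs at level $\alpha$.
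\end{definition}

As an illustration, consider data in $\R^d$ with norm at most $\sqrt d$ and a bounded second moment matrix, rescaled to the unit ball. A linear function of the original data with coefficient vector of bounded length has $K_N(\rho)=O(1+d/N)$. Constant $K$ thus covers the regime in which dimension and sample size are proportional.

\subsection{Bounds from a fitted projection}

Minimizing the empirical hinge risk over a ball of radius $R$, and evaluating the clipped minimizer on held-out data, gives an HPLB with shortfall $O((1+R)/\sqrt N)$ against that ball. This follows from the usual Rademacher bound \cite{BM}. The shortfall vanishes if $R^2/N\to0$. Beyond this range, the quantity $\lambda(\hat\rho)$ at which the estimators of \cite{NMM} aim can itself be small, by a standard no-free-lunch argument.

\begin{proposition}\label{prop:fit}
In the example of Section~\ref{sec:toy} with a standard kernel, $\lh(\rho_w)=1$ and $K_N(\rho_w)\le1+3d/N$. For every projection $\hat\rho$ computed from the $N$ observations, there are signs for which $\E\lambda(\hat\rho)\le N/d+4/\sqrt d$.
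\end{proposition}

With $d=2N$, fitted projections lose about half of the distance at complexity $7$. If $d/N\to\infty$, however slowly, they lose all of it.

\subsection{Extrapolated bound}\label{sec:ext}

We will follow subgradient descent on the population hinge risk without ever knowing its iterates. Only very noisy unbiased copies of the iterates will be available. The next step depends nonlinearly on the current iterate, so inserting a noisy copy would create a large bias. The following result removes this bias at the price of doubling the sample. For an injective map $I$ on $\{1,\dots,n\}$, write $U_I=(U_{I(1)},\dots,U_{I(n)})$.

\begin{proposition}\label{prop:resample}
Let $B\ge1$, $p=\lceil16B^4\rceil$, $A(B)=\exp(\exp(p^2))$ and $n\ge A(B)$. There are real weights $\omega_{\mathbf I}$, indexed by $p$-tuples $\mathbf I=(I_1,\dots,I_p)$ of injective maps $\{1,\dots,n\}\to\{1,\dots,2n\}$, with $\sum|\omega_{\mathbf I}|\le A(B)$ and the following property.

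Let $\psi:[-1,1]\to[-1,1]$ be $B$-Lipschitz. Put $\Psi(x_1,\dots,x_p)=\E\psi(p^{-1}\sum_a\varepsilon_a)$, where the $\varepsilon_a$ are independent signs with means $x_a$. For iid $U_1,\dots,U_{2n}$ and any measurable $f$ with values in $[-1,1]$, the statistic
\[
[\psi,f]=\sum_{\mathbf I}\omega_{\mathbf I}\,\Psi\big(f(U_{I_1}),\dots,f(U_{I_p})\big)
\]
satisfies $|[\psi,f]|\le A(B)$ and $\big|\E[\psi,f]-\psi\big(\E f(U_1,\dots,U_n)\big)\big|\le1/B$.
\end{proposition}

With $pn$ observations this would be immediate. The point is that the factor two does not depend on $B$, because the $B$ that we need will grow with the number of pieces into which the sample is cut.

We now define the estimator. For each $i\le m$, toss a fair coin and record either $\varphi(Y_i)$ or $-\varphi(X_i)$. This gives $m$ iid vectors in the unit ball of $\Hs$; call their law $\mu$. Let $s=\lfloor m/2\rfloor$. Use $s$ of the vectors as a pilot sample $U_1',\dots,U_s'$ and call $s$ others $U_1,\dots,U_s$. Put
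\[
\Sigma=\mathrm{Id}+\sum_{i\le s}U_i'\otimes U_i',\qquad T=\lfloor(\log^*m)/4\rfloor,\qquad n_k=3^k\lfloor s/3^T\rfloor,
\]
and define $b_0=1$, $B_k=Tb_k$, $A_k=A(B_k)$ and $b_{k+1}=A_k^8$. Let $r_k$ be the continuous function that equals $1-1/B_k$ on $(-\infty,1]$, equals $1/B_k$ on $[1+1/T,\infty)$ and is affine in between.

Start from $\hat w_0=0$. For $k=0,\dots,T-1$, regard $\hat w_k$ as a function of $U_1,\dots,U_{n_k}$, with the pilot fixed. For each $u$ in the unit ball, apply Proposition~\ref{prop:resample} with $B=B_k$ and $n=n_k$ to the statistic $f_{k,u}=\tanh(\ip{\hat w_k}u/b_k)$, and set
\[
\hat a_k(u)=[\,r_k(b_k\,\cdot),f_{k,u}],\qquad \hat\chi_k(u)=[\,\clip(b_k\,\cdot),f_{k,u}].
\]
These depend on $U_1,\dots,U_{2n_k}$. The next $n_k$ observations give
\begin{equation}\label{eq:update}
\hat w_{k+1}=\hat w_k+\frac{s}{\sqrt T\,n_k}\sum_{i=2n_k+1}^{3n_k}\hat a_k(U_i)\,\Sigma^{-1}U_i,\qquad
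F_k=\frac1{n_k}\sum_{i=2n_k+1}^{3n_k}\hat\chi_k(U_i).
\end{equation}
Finally, let $\bar F$ be the average of $\max_{k<T}F_k$ over the coin tosses, and put
\[
\lext=\big(\bar F-1/T-\alpha^{-1/2}m^{-1/4}\big)_+ .
\]
This definition is used when $m$ exceeds a sufficiently large absolute constant $m_0$. For $m\le m_0$ we set $\lext=0$. The estimator depends on the data only through the kernel matrix, and it does not require a bound on $K_N(\rho)$.

\section{Theoretical guarantees}\label{sec:guar}

\subsection{Level and shortfall of the extrapolated bound}

\begin{theorem}\label{thm:upper}
For every bounded kernel, $\lext$ is an HPLB at level $\alpha$. There is a constant $C$, depending only on $\alpha$ and $\vartheta$, such that for all $P$, $Q$ and $\rho\in\Hs$,
\[
\E\big(\lh(\rho)-\lext\big)_+\le C\,\frac{1+K_N(\rho)}{\sqrt{\log^*N}} .
\]
\end{theorem}

Thus $\lext$ asymptotically reaches the hinge value of any sequence of projections with $K_N(\rho)=o(\sqrt{\log^*N})$, even if the distributions and the kernel change with $N$. By Proposition~\ref{prop:fit}, this range contains problems in which the benchmark is one and every fitted classifier is asymptotically at chance.

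\subsection{Limits for all HPLBs}

The function $\log^*$ appears in Theorem~\ref{thm:upper} because each descent step costs a fixed number of exponentials. The next result shows that no procedure avoids this.

\begin{theorem}\label{thm:lower}
Consider a standard kernel. There are absolute constants $c,C,N_0$ such that the following holds for $N\ge N_0$ and every HPLB $\hat\lambda$ at level $\alpha$. In each case there exist $P$, $Q$ and $\rho\in\Hs$ with the stated properties, where the bound on $\hat\lambda$ holds with probability at least $1-\alpha-N^{-1/2}$.
\begin{itemize}
\item[(i)] $K_N(\rho)\le C(\log^*N)^{14}$ and $\lh(\rho)\ge1-C/\log^*N$, but $\hat\lambda\le C/\log^*N$.
\item[(ii)] For any given $K\ge1$: $K_N(\rho)\le K$, but $\hat\lambda\le\lh(\rho)-c\min\{1,K/(\log^*N)^{14}\}$.
\item[(iii)] For any given $j\ge1$, and $N$ large enough in terms of $j$: $\|\rho\|_2\le1$ and $\|\rho\|_\Hs^2\le N\log^{(j)}N$, but $\hat\lambda\le\lh(\rho)-c/j^3$.
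\end{itemize}
\end{theorem}

Part (iii) rules out a gain of $\log N$, of $\log\log N$, and of every other fixed iterate of the logarithm, even for projections with mean square at most one. The two theorems together give the following.

\begin{corollary}\label{cor:rate}
For a standard kernel, all $K\ge1$ and all $N$ large enough in terms of $\alpha$,
\[
c\,\min\Big\{1,\frac{K}{(\log^*N)^{14}}\Big\}\ \le\ \mathcal R_N(K)\ \le\ C\,\frac{K}{(\log^*N)^{1/2}},
\]
where $c$ and $C$ depend only on $\alpha$ and $\vartheta$. For fixed $K\ge1$, therefore, $\mathcal R_N(K)=(\log^*N)^{-\Theta(1)}$.
\end{corollary}

Theorem~\ref{thm:lower} comes from two families of distributions that cannot be told apart. An observation consists of $T$ blocks, and block $k$ carries a scalar $y_k$ along an unknown direction $v_k$. To gain information about $v_{k+1}$, one must first predict $y_{k+1}$, and the only handle on it is a noisy version of $y_k$. We arrange that $y_{k+1}$ is orthogonal to all polynomials in $y_k$ of degree up to some $L_k$. The information about $v_{k+1}$ is then exponentially small in $L_k$, which lets us take $L_{k+1}=2^{L_k}$. After $\log^*N$ blocks, the law of the last coordinate can be changed substantially without detection.

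\begin{proposition}\label{prop:hard}
Consider a standard kernel. There are absolute constants $C$ and $T_0$ such that the following holds for all large $n$. Let $T_0\le T\le\log n$ and $1\le L_1\le\lceil\log n\rceil$ be integers. Put $L_{k+1}=\min\{2^{L_k},\lceil\log n\rceil\}$, and assume $L_T=\lceil\log n\rceil$. Then there are two finite families $(Q_v^0)_v$ and $(Q_v^1)_v$ of laws on the unit ball of $\ell^2$ with the following properties, where $P_v^b$ is the image of $Q_v^b$ under $z\mapsto-z$.
\begin{itemize}
\item[(a)] $\TV(P_v^0,Q_v^0)\le C/T$ for all $v$.
\item[(b)] For each pair $(P_v^1,Q_v^1)$ there is $\rho\in\Hs$ with $\rho(0)=0$,
\[
\lh(\rho)\ge1-C/T,\qquad\|\rho\|_2^2\le CT^3,\qquad\|\rho\|_\Hs^2\le CT^{14}L_1^8\,n .
\]
\item[(c)] The averages over $v$ of $(Q_v^0)^{\otimes n}$ and of $(Q_v^1)^{\otimes n}$ are within $1/n$ in total variation.
\end{itemize}
\end{proposition}

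\section{Discussion}\label{sec:disc}

For the standard kernels, the practice of fitting a projection and then testing it is not minimax optimal, since it leaves a constant shortfall where a vanishing one is possible. It is nevertheless very nearly optimal. It succeeds whenever $\|\rho\|_\Hs^2=o(N)$, and no method succeeds for all distributions once $\|\rho\|_\Hs^2$ reaches the order $N(\log^*N)^{14}$. The larger gains known for finite alphabets and for Gaussian designs depend on their structure.

The estimator $\lext$ establishes a rate, and its constants exclude any practical use. The lower bound uses distributions whose dimension grows slightly faster than $N$, so it does not apply to a fixed kernel in a fixed dimension. We have not determined the exponent of $\log^*N$, which lies between $1/2$ and $14$. We also do not know whether Theorem~\ref{thm:upper} holds without the term $\|\rho\|_2^2$.

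\appendix
\section{Proofs}

Proposition~\ref{prop:resample} is proved by resampling a small fraction of the observations and continuing the result analytically to complete resampling. For Theorem~\ref{thm:upper}, we show that the means of the $\hat w_k$ perform approximate subgradient descent, and that the averages $F_k$ concentrate although the $\hat w_k$ do not. For Proposition~\ref{prop:hard}, we change the law of one observation at a time. The cost of one change is controlled by the inner product of two posterior draws of the last direction $v_T$. The lemmas are collected in Section~\ref{sec:tech}.

\subsection{Proofs for Section~\ref{sec:meth}}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
The first claim follows from \eqref{eq:rhow}, as $\gamma=1$ on the unit sphere. For the second, draw the signs uniformly. We have
\[
Q(\hat\rho>t)-P(\hat\rho>t)=\frac1d\sum_j\varepsilon_j\big(\Ind\{\hat\rho(e_j)>t\}-\Ind\{\hat\rho(-e_j)>t\}\big).
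\]
The observed indices contribute at most $N/d$ in absolute value. Given the data, the other signs are still independent and uniform. As $t$ varies, each of the two sums over those indices runs through partial sums of a random walk of length at most $d$. By Doob's inequality, its expected maximal modulus is at most $2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resample}]
The function $\Psi$ is affine in each argument and bounded by one on $[-1,1]^p$. The polynomial $\Psi_0(x)=\Psi(x,\dots,x)$ satisfies $|\Psi_0-\psi|\le B/\sqrt p\le1/(4B)$ on $[-1,1]$. For complex $x$,
\[
|\Psi_0(x)|\le\big(\tfrac12|1+x|+\tfrac12|1-x|\big)^p\le(1+|x|)^p .
\]
Let $\E_i$ integrate out $U_i$, and let $\mathcal T_\tau=\prod_{i\le n}(e^{-\tau}\mathrm{Id}+(1-e^{-\tau})\E_i)$. For $\tau\ge0$ this is a symmetric Markov semigroup. Stein's theorem \cite[Chapter~III]{Stein} states that, for $p\ge2$, the analytic extension of such a semigroup is a contraction on $L^p$ in the sector $|\arg\tau|\le\pi/p$. Hence the entire function $g(\tau)=\E\Psi_0(\mathcal T_\tau f)$ is bounded by $2^p$ in this sector. Thus
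\[
H(z)=g\big(\tfrac p2\,z^{2/p}\big)
\]
is analytic in the right half-plane, continuous on its closure, and bounded by $2^p$.

The Hoeffding decomposition gives $\|\mathcal T_\tau f-\E f\|_{L^2}\le e^{-\tau}$ for $\tau\ge0$. Therefore
\begin{equation}\label{eq:H1}
|H(1)-\psi(\E f)|\le1/(4B)+Be^{-p/2}\le1/(2B).
\end{equation}
Apply Lemma~\ref{lem:extrap} to $2^{-p}H$ with $z_0=p^{-p}$ and $L=p^{p+1}$. It gives nodes $z_l\in(0,z_0]$ and weights $c_l$, depending only on $p$, with
\begin{equation}\label{eq:H2}
\Big|H(1)-\sum_lc_lH(z_l)\Big|\le(2/e)^p\le\frac1{4B},\qquad\sum_l|c_l|\le3L(4L)^L\le A(B).
\end{equation}
Here $H(z_l)=g(\tau_l)$ with $0<\tau_l\le1/(2p)$.

To estimate $g(\tau_l)$, make $p$ copies of $(U_1,\dots,U_n)$. Independently for each entry of each copy, replace it with probability $1-e^{-\tau_l}$ by the next unused observation among $U_{n+1},U_{n+2},\dots$. Given $U_1,\dots,U_n$, the values of $f$ on the copies are independent with mean $\mathcal T_{\tau_l}f$. Since $\Psi$ is affine in each argument, its expectation at these values is $g(\tau_l)$.

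The number of replacements is binomial with mean at most $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. Each pattern with at most $n$ replacements defines a tuple $\mathbf I$. Let $\omega_{\mathbf I}$ be the sum over $l$ of $c_l$ times the probability of this pattern at time $\tau_l$, and give weight zero to all other tuples. Then $\E[\psi,f]$ differs from $\sum_lc_lH(z_l)$ by at most $A(B)e^{-n/6}\le1/(4B)$. Combining this with \eqref{eq:H1} and \eqref{eq:H2} finishes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:guar}}\label{sec:proofs3}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $\lh\le1$, we may assume that $m>m_0$, and so that $T$ is large. Then $\log^{(3)}B_{k+1}\le B_k$, which gives $\log^*B_T\le3T+\log^*T\le\log^*m-2$. Hence $B_T\le\log m$. With $p_k=\lceil16B_k^4\rceil$, it follows for $k<T$ that
\begin{equation}\label{eq:sizes}
3^T\le A_k\le\log m,\qquad p_k\le\log m,\qquad s/n_k\le2\cdot3^T .
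\end{equation}
In particular $n_k\ge A_k$, so the estimator is well defined.

Write $\E'$ for expectation given the pilot. Define
\[
w_k=\E'\hat w_k,\qquad h_k(u)=\ip{w_k}u,\qquad\tilde h_k(u)=b_k\E'f_{k,u},\qquad a_k(u)=\E'\hat a_k(u).
\]
By Proposition~\ref{prop:resample}, $|a_k-r_k(\tilde h_k)|\le1/B_k$, so $0\le a_k\le1$. The block of observations summed over in \eqref{eq:update} is independent of $\hat a_k$ and $\hat\chi_k$. Hence
\begin{equation}\label{eq:means}
w_{k+1}=w_k+\frac s{\sqrt T}\,\Sigma^{-1}\!\int a_k(u)\,u\,d\mu(u),\qquad
\Big|\E'F_k-\int\clip(\tilde h_k)\,d\mu\Big|\le\frac1T .
\end{equation}

\emph{Step 1: the level.} The function $\chi=\clip(\tilde h_k)$ is odd and bounded by one. So $\int\chi\,d\mu=\frac12\int\chi\circ\varphi\,d(Q-P)\le\lambda$, and $\E'F_k\le\lambda+1/T$ for every pilot. Let $W=\max_k|F_k-\E'F_k|$. Lemma~\ref{lem:var} gives $\E W^2\le m^{-1/2}$. Since $\bar F\le\lambda+1/T+\E(W\mid\text{data})$, the inequalities of Jensen and Markov give $\Prob(\lext>\lambda)\le\alpha$.

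\emph{Step 2: $\tilde h_k$ is close to $h_k$.} Let $\|w\|_\Sigma^2=\ip w{\Sigma w}/s$. By Lemma~\ref{lem:pilot}(i), with probability at least $1-Cs^{-1/3}$ the pilot satisfies
\begin{equation}\label{eq:good}
\|\ip w\cdot\|_{L^{4/3}(\mu)}\le\Lambda\|w\|_\Sigma\qquad\text{for all }w\in\Hs,
\end{equation}
where $\Lambda\ge1$ is an absolute constant. Fix such a pilot. For any bounded function $a$,
\begin{equation}\label{eq:dual}
\Big\|s\Sigma^{-1}\!\int a(u)\,u\,d\mu\Big\|_\Sigma=\sup_{\|w\|_\Sigma\le1}\int a(u)\ip wu\,d\mu\le\Lambda\sup|a| .
\end{equation}
Also $\|\Sigma^{-1}u\|_\Sigma^2=\ip u{\Sigma^{-1}u}/s\le1/s$ on the unit ball. So, given $U_1,\dots,U_{2n_k}$, the increment in \eqref{eq:update} has a mean of norm at most $\Lambda A_k$ and a variance of at most $A_k^2s/n_k$. Summing the increments and using $A_k\ge\exp(\exp(T))$,
\[
\big(\E'\|\hat w_{k+1}\|_\Sigma^2\big)^{1/2}\le TA_k\big(\Lambda+\sqrt{2\cdot3^T}\big)\le\frac{A_k^2}{T\Lambda}=\frac{b_{k+1}^{1/4}}{T\Lambda}.
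\]
Now use $|x-\tanh x|\le|x|^{4/3}$, \eqref{eq:good} and $\hat w_0=0$. For every $k<T$,
\begin{equation}\label{eq:close}
\int|h_k-\tilde h_k|\,d\mu\le b_k^{-1/3}\,\E'\!\int|\ip{\hat w_k}u|^{4/3}d\mu\le b_k^{-1/3}\Lambda^{4/3}\,\E'\|\hat w_k\|_\Sigma^{4/3}\le\frac1T .
\end{equation}

\emph{Step 3: descent.} Let $\mathcal L(w)=\int(1-\ip wu)_+\,d\mu=1-\lh(w)$. We claim that pointwise
\[
(1-\tilde h_k)_+-a_k(1-\tilde h_k)\le4/T .
\]
For $1<\tilde h_k<1+1/T$, the left side is at most $1/T$. Elsewhere it is at most $2|1-\tilde h_k|/B_k\le4b_k/B_k$, which proves the claim. The map $x\mapsto x_+-ax$ is $1$-Lipschitz for $a\in[0,1]$, so \eqref{eq:close} gives $\int a_k(1-h_k)\,d\mu\ge\mathcal L(w_k)-5/T$. Moreover $\int a_k(u)(1-\ip\rho u)\,d\mu\le\mathcal L(\rho)$. By \eqref{eq:means} and \eqref{eq:dual},
\begin{align*}
\|w_{k+1}-\rho\|_\Sigma^2&\le\|w_k-\rho\|_\Sigma^2-\frac2{\sqrt T}\int a_k(u)\ip{\rho-w_k}u\,d\mu+\frac{\Lambda^2}T\\
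&\le\|w_k-\rho\|_\Sigma^2-\frac2{\sqrt T}\Big(\mathcal L(w_k)-\mathcal L(\rho)-\frac5T\Big)+\frac{\Lambda^2}T .
\end{align*}
Summing over $k<T$ yields $\min_k\mathcal L(w_k)\le\mathcal L(\rho)+5/T+(\|\rho\|_\Sigma^2+\Lambda^2)/(2\sqrt T)$.

By \eqref{eq:means} and \eqref{eq:close}, $\E'F_k\ge\int\clip(h_k)\,d\mu-2/T\ge1-\mathcal L(w_k)-2/T$. Hence
\[
\lh(\rho)-\max_k\E'F_k\le\frac{\|\rho\|_\Sigma^2+\Lambda^2}{2\sqrt T}+\frac7T .
\]
For pilots that violate \eqref{eq:good}, the left side is at most $3$. Finally, $\E\|\rho\|_\Sigma^2=\|\rho\|_2^2+\|\rho\|_\Hs^2/s$ and $\E W\le m^{-1/4}$. The claim follows by taking expectations, with Jensen's inequality for the average over the coins.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Step 1: two laws on $\R^T$.} Let $x_j=Tj^4$. Lemma~\ref{lem:sigma} with $L=L_k$ gives signed measures
\[
\sigma_k=\delta_0-c_k\delta_1+\sum_{j\le L_k}\omega_{kj}\delta_{x_j}
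\]
that annihilate all polynomials of degree at most $L_k$. They satisfy $|c_k-1|\le8/T$ and $\sum_j|\omega_{kj}|x_j^q\le CT^{q-1}$ for $0\le q\le4$.

Let $\nu_T^0$ and $\nu_T^1$ be the images of the positive and of the negative part of $\sigma_T$ under $x\mapsto Txe_T$. They have the same mass, which lies in $[1,1+C/T]$. They also have the same first moment $\beta_T=\int y_T\,d\nu_T^b\in(0,CT]$. For $k=T-1,\dots,1$, define
\[
\nu_k=\frac{\beta_{k+1}}{T^3}\bigg(\frac{c_k}{1-1/T}\,\delta_{T^3(e_k-(1-1/T)e_{k+1})}+\sum_{j\le L_k}\frac{2|\omega_{kj}|}T\,\delta_{T^3(x_je_k+\operatorname{sign}(\omega_{kj})(T/2)e_{k+1})}\bigg)
\]
and $\beta_k=\int y_k\,d\nu_k$. Then $0<\beta_k\le(1+C/T)\beta_{k+1}$. So $\beta_k\le CT$ for all $k$, and $\nu_k$ has mass at most $C/T^2$ for $k<T$. For $b\in\{0,1\}$, let
\[
\Pi_b=\zeta^{-1}(\nu_1+\dots+\nu_{T-1}+\nu_T^b),
\]
where $\zeta\in[1,1+C/T]$ is the common total mass. Put $\bar y_k=T^4L_k^4$. A vector $y\sim\Pi_b$ has the following properties.
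\begin{itemize}
\item[(P1)] $\Pi_0(y=0)\ge1-C/T$, and $\sum_ky_k\ge T$ almost surely under $\Pi_1$.
\item[(P2)] $|y_k|\le\bar y_T$, $\E y_k^2\le CT^4$ and $\E(\sum_ky_k)^2\le CT^5$. Also $\E y_k^4\le M:=C_0T^{12}$ for an absolute constant $C_0\ge1$.
\item[(P3)] For $k<T$, if $y_{k+1}\neq0$ then $y_1=\dots=y_{k-1}=0$. Moreover, for every function $g$,
\[
\E[y_{k+1}g(y_k)]=\frac{\beta_{k+1}}\zeta\int g(T^3x)\,d\sigma_k(x).
\]
\end{itemize}
Property (P1) is read off from the atoms. For (P2), note that each $\nu_k$ and $\nu_T^b$ integrates $|y|^q$ to at most $CT^{4q-4}$ for $q\in\{2,4\}$. Each atom has at most two nonzero coordinates, and each coordinate is nonzero under at most two of the summands of $\Pi_b$. In (P3), the summand with index $k+1$ produces the atom of $\sigma_k$ at zero, and $\nu_k$ produces its other atoms.

\emph{Step 2: the two families.} Let $d=\lceil C_1T^{14}L_1^8n\rceil$, with a large absolute constant $C_1$ fixed in Lemma~\ref{lem:overlap}. The index $v=(v_1,\dots,v_T)$ ranges over $T$-tuples of vectors in $\{\pm d^{-1/2}\}^d$. For $y\sim\Pi_b$, put
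\begin{equation}\label{eq:Z}
Z=(y_1v_1,\dots,y_Tv_T)+\xi\in\R^{Td},\qquad\xi\sim\mathcal N(0,\mathrm{Id})\text{ independent of }y .
\end{equation}
Let $Q_v^b$ be the law of $Z\,\Ind\{|Z|\le2\sqrt{Td}\}/(2\sqrt{Td})$. Conditionally on $y=0$ this vector is symmetric, so (P1) gives (a).

For (b), take $\rho_w$ from \eqref{eq:rhow} with $w=4\sqrt{d/T}\,v$, so that $|w|^2=16d$. Since $|y|\le2\bar y_T$ is polylogarithmic in $n$, the truncation occurs with probability at most $1/T$. When it does not occur, the inner product of $w$ with the observation is
\[
\frac2T\sum_ky_k+\frac{2\xi_0}{\sqrt T}\ \ge\ 2+\frac{2\xi_0}{\sqrt T},\qquad\xi_0=\frac{\ip v\xi}{\sqrt T}\sim\mathcal N(0,1).
\]
We have $\E(-1-2\xi_0/\sqrt T)_+\le1/T$, because $(x-1)_+\le x^2/4$. The function $\rho_w$ is odd, and $(1-\gamma x)_+\le2(1-x)_+$ for $1\le\gamma\le2$. Hence $\lh(\rho_w)\ge1-3/T$. By (P2), $\|\rho_w\|_2^2\le CT^3$.

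\emph{Step 3: indistinguishability.} It is enough to prove (c) for the vectors $Z$, with $v$ uniform. Change the laws of the $n$ latent vectors from $\Pi_0$ to $\Pi_1$ one at a time. Consider one such change. Call the other latent vectors $y_i=(y_{ik})_k$, $i<n$. By (P2) and Hoeffding's inequality, the event
\[
\G=\Big\{\sum_{i<n}y_{ik}^4\le2Mn\ \text{ for all }k\Big\}
\]
fails with probability at most $T\exp(-2n/\bar y_T^8)$. Conditioning both models on $\G$ changes each of them by at most this amount in total variation.

After conditioning, the other $n-1$ observations have the same law in both models. Let $\E_{\mathrm{post}}$ denote the posterior average over $v$ given these observations. The two conditional densities of the remaining observation, relative to $\mathcal N(0,\mathrm{Id})$, differ by
\[
\zeta^{-1}\,\E_{\mathrm{post}}\int\exp\big(Tx\ip{v_T}{z_T}-T^2x^2/2\big)\,d\sigma_T(x),
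\]
where $z_T$ is the last block of the argument. Let $R_T$ be the inner product of two conditionally independent posterior draws of $v_T$. Bounding the $L^1$ norm by the $L^2$ norm, the squared total variation distance between the two conditioned models is at most
\begin{align*}
\E\iint e^{T^2xx'R_T}\,d\sigma_T(x)\,d\sigma_T(x')&\le C\,\E\sum_{j>L_T}\frac{(\bar y_T^2|R_T|)^j}{j!}\\
&\le\frac C{L_T!}+Ce^{\bar y_T^2}\,\Prob\big(|R_T|>\bar y_T^{-2}\big).
\end{align*}
Here we used the vanishing moments of $\sigma_T$ and $|R_T|\le1$. By Lemma~\ref{lem:overlap}, the last probability is at most $2\exp(-d/(128T\bar y_T^4))$. Now $L_T\ge\log n$, $\bar y_T\le(2\log n)^8$ and $d\ge n$. So one change costs at most $n^{-2}$ for large $n$, and the $n$ changes together cost at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C\ge1$ be the constant of Proposition~\ref{prop:hard}, and enlarge $T_0$ to an integer with $C/T_0\le1/4$. For $\kappa\in(0,1]$, apply the proposition with $n=\min\{N,\lceil2\kappa N\rceil\}$. Replace each $Q_v^b$ by $(1-\kappa)\delta_0+\kappa Q_v^b$, and likewise $P_v^b$. This multiplies the total variation distance, $\lh(\rho)$ and $\|\rho\|_2^2$ by $\kappa$.

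After changing the signs of the $X_i$, the data are $N$ iid draws from the new $Q_v^b$. They can be simulated from $n$ draws from the old one, except with probability $e^{-\kappa N/3}$. So the two laws of the data, averaged over $v$, are within $1/n+e^{-\kappa N/3}$ in total variation. For the choices below this is at most $N^{-1/2}$. For $b=0$, an HPLB satisfies $\hat\lambda\le\kappa C/T$ with probability at least $1-\alpha$. Hence for $b=1$ and some $v$, the same inequality holds with probability at least $1-\alpha-N^{-1/2}$, while
\[
\lh(\rho)\ge\kappa(1-C/T)\ge\kappa C/T+\kappa/2,\qquad\|\rho\|_2^2\le C\kappa T^3,\qquad\|\rho\|_\Hs^2\le3C\kappa T^{14}L_1^8N .
\]
For (i) and (ii), take $T=\log^*N$ and $L_1=1$. Then $L_T=\lceil\log n\rceil$, by the definition of $\log^*$. Choose $\kappa=1$ for (i), and $\kappa=\min\{1,K/(4CT^{14})\}$ for (ii).

For (iii), take $T=T_0+j$, $L_1=\lceil\log^{(j+1)}N\rceil$ and $\kappa=1/(CT^3)$. Then already $L_{j+1}=\lceil\log n\rceil$, and $L_1^8=o(\log^{(j)}N)$.
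\end{proof}

Corollary~\ref{cor:rate} follows from Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(ii).

\subsection{Technical results}\label{sec:tech}

\begin{lemma}\label{lem:extrap}
Let $0<z_0\le1/4$, let $L\ge1$ be an integer, and put $z_l=z_0(L+l)/(2L)$ for $1\le l\le L$. There are real $c_l$ with $\sum_l|c_l|\le3L(4L)^L$ such that $|H(1)-\sum_lc_lH(z_l)|\le e^{-Lz_0}$ for every $H$ that is analytic in the right half-plane, continuous on its closure and bounded by one.
\end{lemma}

\begin{proof}
Let $\beta(z)=\prod_l(z-z_l)/(z+z_l)$. It has modulus one on the imaginary axis, and $0<\beta(1)\le\exp(-2\sum_lz_l)\le e^{-Lz_0}$. The function $2H(z)/((z^2-1)\beta(z))$ is $O(|z|^{-2})$ at infinity. By integration along the imaginary axis, the sum of its residues in the right half-plane has modulus at most $(2\pi)^{-1}\int2(1+t^2)^{-1}dt=1$. Multiplying this sum by $\beta(1)$ gives the claim with
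\[
c_l=\frac{2\beta(1)}{(1-z_l^2)\beta'(z_l)} .
\]
Since $|z_l-z_j|/(z_l+z_j)\ge1/(4L)$ for $j\ne l$, we have $|\beta'(z_l)|\ge(4L)^{-L}$, and so $|c_l|\le3(4L)^L$.
\end{proof}

\begin{lemma}\label{lem:pilot}
In the setting of Section~\ref{sec:ext}, the following hold for every $\mu$.
\begin{itemize}
\item[(i)] For an absolute constant $\Lambda$, \eqref{eq:good} holds with probability at least $1-Cs^{-1/3}$.
\item[(ii)] The matrix $G=(\ip{U_i}{\Sigma^{-1}U_j})_{i,j\le s}$ has operator norm at most $80\ln s$ with probability at least $1-s^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use a PAC-Bayesian margin argument \cite{LST,Catoni}. Fix $x\ge1$. Let $\Gamma_w$ be the law of the Gaussian process $f(u)=\ip wu+x^{3/4}\xi(u)$, where $\xi$ is isonormal on $\Hs$. Let $E_f=\{u:|f(u)|>x\}$, and let $\hat\mu$ be the empirical law of the pilot. For a fixed set $E$ we have $\E\exp(s\mu(E)/2-s\hat\mu(E))\le1$. So
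\[
V_x=\int\exp\big(s\mu(E_f)/2-s\hat\mu(E_f)\big)\,d\Gamma_0(f)
\]
has expectation at most one.

Let $\|w\|_\Sigma\le1$. Then $\|w\|_\Hs^2\le s$, and the Kullback--Leibler divergence of $\Gamma_w$ from $\Gamma_0$ is at most $sx^{-3/2}/2$. The Donsker--Varadhan inequality and $\ln V_x\le V_x$ give
\[
\frac12\int\mu(E_f)\,d\Gamma_w\le\int\hat\mu(E_f)\,d\Gamma_w+\frac{x^{-3/2}}2+\frac{V_x}s .
\]
By symmetry of $\xi(u)$, the left side is at least $\frac14\mu(|\ip w\cdot|>x)$. Since $\int\ip wu^2d\hat\mu\le1$, the integral on the right is at most $4/x^2+2e^{-\sqrt x/8}$. Thus, simultaneously for all such $w$,
\[
\mu(|\ip w\cdot|>x)\le Cx^{-3/2}+4V_x/s .
\]
The left side vanishes for $x\ge\sqrt s$. Integrating against $\frac43x^{1/3}dx$ gives $\int|\ip wu|^{4/3}d\mu\le C+V$, where $V\ge0$ does not depend on $w$ and $\E V\le4s^{-1/3}$. Markov's inequality proves (i).

(ii) Put $b=80\ln s$, $S=\sum_iU_i\otimes U_i$, $S'=\sum_iU_i'\otimes U_i'$ and $\Omega=S+S'+b\,\mathrm{Id}$. Work in the span of the $2s$ vectors. Let $M_i=\Omega^{-1/2}(U_i\otimes U_i)\Omega^{-1/2}$, and define $M_i'$ likewise. These matrices have norm at most $1/b$ and their sum is at most $\mathrm{Id}$. So
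\[
\sum_i(M_i-M_i')^2\preceq2\sum_i\big(M_i^2+M_i'^2\big)\preceq(2/b)\,\mathrm{Id}.
\]
Given the unordered pairs $\{U_i,U_i'\}$, the sum $\sum_i(M_i-M_i')$ is a Rademacher series. For such a series with self-adjoint coefficients $C_i$ in dimension $q$, the largest eigenvalue exceeds $t$ with probability at most $q\exp(-t^2/(2\|\sum C_i^2\|))$ \cite[Theorem~4.1]{Tropp}. Hence $S-S'\preceq\Omega/2$ except with probability $2se^{-b/16}\le s^{-3}$. On this event $S\preceq3S'+b\,\mathrm{Id}\preceq b\Sigma$, and so $\|G\|=\|\Sigma^{-1/2}S\Sigma^{-1/2}\|\le b$.
\end{proof}

\begin{lemma}\label{lem:var}
For $m>m_0$ and every $\mu$, we have $\sum_{k<T}\E(F_k-\E'F_k)^2\le m^{-1/2}$.
\end{lemma}

\begin{proof}
Let $U^{(i)}$ be the sample $(U_1,\dots,U_s)$ with $U_i$ replaced by the zero vector. For a function $g(u;u_1,\dots,u_n)$ and an injective $I:\{1,\dots,n\}\to\{1,\dots,s\}$, define the $s\times s$ matrix
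\[
D_I(g)_{ji}=g(U_j;U_I)-g(U_j;U_I^{(i)}).
\]
The first argument is never replaced. Put $\delta(g)=\max_I\|D_I(g)\|$, in operator norm. Regard $\hat h_k(u)=\ip{\hat w_k}u$, $\hat a_k(u)$ and $\hat\chi_k(u)$ as functions of this form, and let $\delta_k=1+\delta(\hat h_k)$.

All first and second partial derivatives of $\Psi$ are bounded by one on $[-1,1]^p$, and the pure second derivatives vanish. Since $b_k\ge1$, all first and second partial derivatives of $x\mapsto\Psi(\tanh(x_1/b_k),\dots,\tanh(x_{p_k}/b_k))$ are bounded by one as well.

Consider the term of $\hat a_k$ or $\hat\chi_k$ with index $(I_1,\dots,I_{p_k})$, and write $D_a=D_{I\circ I_a}(\hat h_k)$. Expand to first order around the sample without replacement. The difference matrix of this term equals $\sum_aC_aD_a+E$. Here the $C_a$ are diagonal with entries in $[-1,1]$, and $|E|$ is bounded entrywise by $\frac{p_k}2\sum_aD_a\circ D_a$, where $\circ$ is the entrywise product. Schur's inequality gives $\|D_a\circ D_a\|\le\|D_a\|^2$. Summing over the terms,
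\begin{equation}\label{eq:nonlin}
\delta(\hat a_k),\ \delta(\hat\chi_k)\le2A_kp_k^2\delta_k^2 .
\end{equation}

Next let $I$ have length $3n_k$, and let $J$ be the coordinate projection onto $I(\{2n_k+1,\dots,3n_k\})$. By \eqref{eq:update}, with $I$ restricted to the appropriate initial segments on the right,
\[
D_I(\hat h_{k+1})=D_I(\hat h_k)+\frac s{\sqrt T\,n_k}\,GJ\Big(D_I(\hat a_k)+\operatorname{diag}\big(\hat a_k(U_i;U_I)\big)_{i\le s}\Big).
\]
On the event of Lemma~\ref{lem:pilot}(ii), \eqref{eq:sizes} and \eqref{eq:nonlin} therefore give $\delta_{k+1}\le C(\log m)^5\delta_k^2$. As $\delta_0=1$ and $2^T\le\log\log m$, we get $\delta_k\le(C(\log m)^5)^{2^T}=m^{o(1)}$.

Let $F_k^{(i)}$ be $F_k$ computed from $U^{(i)}$. For $i\le2n_k$, the difference $F_k-F_k^{(i)}$ is the average of the entries in rows $2n_k+1,\dots,3n_k$ of column $i$ of $D_{\mathrm{id}}(\hat\chi_k)$. For $2n_k<i\le3n_k$ its modulus is at most $2A_k/n_k$, and for larger $i$ it is zero. On the same event, therefore,
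\[
\sum_i\big(F_k-F_k^{(i)}\big)^2\le\frac{\delta(\hat\chi_k)^2+4A_k^2}{n_k}\le m^{-1+o(1)} .
\]
Off that event, which has probability at most $s^{-3}$, the sum is at most $4sA_k^2$. Since $F_k^{(i)}$ does not depend on $U_i$, the Efron--Stein inequality \cite[Theorem~3.1]{BLM} bounds $\E(F_k-\E'F_k)^2$ by the expectation of this sum. None of the bounds depends on $\mu$.
\end{proof}

\begin{lemma}\label{lem:sigma}
Let $T\ge16$, $L\ge1$ and $x_j=Tj^4$. There is a signed measure $\delta_0-c\,\delta_1+\sum_{j\le L}\omega_j\delta_{x_j}$ that annihilates all polynomials of degree at most $L$, with $|c-1|\le8/T$ and $|\omega_j|\le2^{3-j}/x_j$.
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_L$ be the Lagrange basis for the nodes $x_1,\dots,x_L$. With products over $i\le L$,
\[
|\ell_j(1)|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2(L!)^2}{(L-j)!\,(L+j)!}\,2^{1-j}\le2^{2-j}.
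\]
If $g$ has degree at most $L$, interpolation of $(g(x)-g(0))/x$ gives
\[
g(1)-g(0)=\sum_j\omega_j'\big(g(x_j)-g(0)\big),\qquad\omega_j'=\ell_j(1)/x_j .
\]
Here $\sum_j|\omega_j'|\le4/T$. Take $c=(1-\sum_j\omega_j')^{-1}$ and $\omega_j=c\,\omega_j'$.
\end{proof}

The last lemma uses a standard identity for Gaussian channels. Let $x$ take finitely many values. Suppose that we observe $\sqrt a\,\Phi(x)+\xi$, with $\xi$ standard Gaussian, together with other data that are independent of $\xi$ given $x$. We call $a$ the strength of the channel. Let $x^1,x^2,\dots$ be conditionally independent draws from the posterior. Then, for every function $f$,
\begin{equation}\label{eq:replica}
\frac d{da}\,\E f(x^1,x^2)=\E\Big[f(x^1,x^2)\,\ip{\Phi(x^1)-\Phi(x^3)}{\Phi(x^2)-\Phi(x^4)}\Big].
\end{equation}
To see this, realize the channel as $a\Phi(x)$ plus a Brownian motion at time $a$. The posterior $\pi_a$ satisfies the filtering equation $d\pi_a(x)=\pi_a(x)\ip{\Phi(x)-\pi_a\Phi}{dB_a}$, where $B$ is the innovation Brownian motion. It\^o's formula for $\pi_a(x)\pi_a(x')$ gives \eqref{eq:replica}.

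\begin{lemma}\label{lem:overlap}
In the proof of Proposition~\ref{prop:hard}, let $y_i$, $i<n$, be independent vectors, each with law $\Pi_0$ or $\Pi_1$, and condition them on $\G$. Let $v$ be uniform, and observe the corresponding vectors \eqref{eq:Z}. If $C_1$ is large enough, then $R_T=\ip{v_T^1}{v_T^2}$ satisfies
\[
\Prob\big(|R_T|>\bar y_T^{-2}\big)\le2\exp\big(-d/(128T\bar y_T^4)\big).
\]
\end{lemma}

\begin{proof}
We compare the model with one in which $y$ and $v$ are observed separately.

\emph{Step 1: a fixed point.} In this step we do not condition on $\G$. For $r\in[0,\infty)^T$, let $W_i$ consist of the observations $W_{ik}=\sqrt{r_k}\,y_{ik}+\xi_{ik}$, $k\le T$, and put
\[
u_k(r)=\sum_{i<n}\E\big[\E(y_{ik}\mid W_i)^2\big],\qquad g(u)=\E\big|\E(v_1\mid\sqrt u\,v_1+\xi)\big|^2 .
\]
By \eqref{eq:replica}, $g'(u)$ is the expected sum of the squared posterior variances of the $d$ coordinates of $v_1$. Each variance is at most $1/d$ and $g(0)=0$, so $g(u)\le u/d$. Similarly, by \eqref{eq:replica} and (P2),
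\begin{equation}\label{eq:deriv}
\frac\partial{\partial r_l}\,\E\big[\E(y_{ik}\mid W_i)^2\big]=\E\big[\operatorname{Cov}(y_{ik},y_{il}\mid W_i)^2\big]\le M .
\end{equation}
Let $\bar r_k=\bar y_k^{-2}/2$, which is nonincreasing in $k$. We claim that the continuous map $r\mapsto(g(u_k(r)))_k$ sends the box $\prod_k[0,\bar r_k]$ into itself. For the first coordinate, (P2) gives $u_1(r)\le CT^4n\le CT^{12}L_1^8n\bar r_1$.

Now fix $k<T$ and one index $i$, which we drop from the notation. Let $\eta=\E(y_{k+1}\mid y_1,\dots,y_{k-1},W_k)$. By (P3), $\E|\eta|$ is $\beta_{k+1}/\zeta$ times the $L^1$ norm of the signed mixture $\int\mathcal N(\sqrt{r_k}T^3x,1)\,d\sigma_k(x)$. Bound this by the $L^2$ norm of its density relative to $\mathcal N(0,1)$. Since $r_k\bar y_k^2\le1$ and the moments of $\sigma_k$ up to order $L_k$ vanish,
\[
\E|\eta|\le CT\Big(\iint e^{r_kT^6xx'}d\sigma_k(x)\,d\sigma_k(x')\Big)^{1/2}\le CT\,(L_k!)^{-1/2}.
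\]
Use H\"older's inequality, $\E\eta^4\le M$ and $L_{k+1}\le2^{L_k}$ to get
\[
\E\eta^2\le(\E|\eta|)^{2/3}M^{1/3}\le CT^5(L_k!)^{-1/3}\le CT^5\,2^{-8L_k}\le CT^{13}\bar r_{k+1}.
\]
If $r_l=0$ for all $l>k$, Jensen's inequality gives $\E[\E(y_{k+1}\mid W)^2]\le\E\eta^2$. By \eqref{eq:deriv}, raising those $r_l$ to any values in the box adds at most $MT\bar r_{k+1}$. Hence $u_{k+1}(r)\le CT^{13}n\bar r_{k+1}$.

As $g(u)\le u/d$, the claim holds for large $C_1$. Brouwer's theorem gives a point $r$ of the box with $r_k=g(u_k)$ for all $k$, where $u_k=u_k(r)$.

\emph{Step 2: the decoupled model.} For $0\le\tau\le1$, consider the model in which, for each $k$, we observe three Gaussian channels:
\begin{itemize}
\item the matrix with rows $y_{ik}v_k$, $i<n$, at strength $\tau$;
\item the vector $(y_{ik})_{i<n}$ at strength $(1-\tau)r_k$;
\item the vector $v_k$ at strength $(1-\tau)u_k$.
\end{itemize}
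Write $\E_\tau$ for expectation over the data and the posterior draws, with the prior conditioned on $\G$. The lemma concerns $\tau=1$. For two draws $a\ne b$, put
\[
S_k^{ab}=\sum_{i<n}y_{ik}^ay_{ik}^b,\qquad R_k^{ab}=\ip{v_k^a}{v_k^b},\qquad
\Delta_{ab}=\sum_{k\le T}\Big(\frac{(S_k^{ab}-u_k)^2}{28Mn}+\frac{d\,(R_k^{ab}-r_k)^2}4\Big).
\]

First take $\tau=0$ with the unconditioned prior, and let $\G^{12}$ be the event that the first two draws both lie in $\G$. Then $S_k^{12}-u_k=\sum_i\eta_i$, where the $\eta_i=y_{ik}^1y_{ik}^2-\E(y_{ik}^1y_{ik}^2)$ are independent and centred. We have $\sum_i\E\eta_i^2\le Mn$, and $\sum_i\eta_i^2\le6Mn$ on $\G^{12}$. As in \cite{BT}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\E e^{t\eta_i-t^2\eta_i^2/2}\le e^{t^2\E\eta_i^2/2}$. Therefore
\[
\E\big[\Ind_{\G^{12}}\,e^{t(S_k^{12}-u_k)}\big]\le e^{7Mnt^2/2}\qquad(t\in\R).
\]
Also $R_k^{12}$ is a sum of $d$ independent terms $\pm1/d$ with total mean $g(u_k)=r_k$. So $\E e^{t(R_k^{12}-r_k)}\le e^{t^2/(2d)}$.

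Average these two bounds over a centred Gaussian $t$, with variance $1/(14Mn)$ and $d/2$ respectively. This shows that the exponential of each of the $2T$ terms of $\Delta_{12}$ has expectation at most $\sqrt2$ on $\G^{12}$. By H\"older's inequality,
\[
\E\big[\Ind_{\G^{12}}\,e^{\Delta_{12}/(2T)}\big]\le\sqrt2 .
\]

Now condition the prior on $\G$, and let $q$ be the posterior probability of $\G$ in the unconditioned model. Conditioning multiplies the density of the data by $q/\Prob(\G)$, and the density of each posterior draw by $\Ind_\G/q$. The conditional probability of $\G^{12}$ given the data is $q^2$. By the Cauchy--Schwarz inequality given the data, followed by Jensen's inequality,
\begin{equation}\label{eq:start}
\E_0\,e^{\Delta_{12}/(4T)}=\frac{\E\big[q^{-1}\Ind_{\G^{12}}e^{\Delta_{12}/(4T)}\big]}{\Prob(\G)}\le\frac{\big(\E\big[\Ind_{\G^{12}}e^{\Delta_{12}/(2T)}\big]\big)^{1/2}}{\Prob(\G)}\le2
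\end{equation}
for large $n$.

\emph{Step 3: interpolation.} Let $\Theta_{ab}=\sum_k(S_k^{ab}-u_k)(R_k^{ab}-r_k)$. Apply \eqref{eq:replica} to each channel. The constant $\sum_ku_kr_k$ cancels, and we obtain
\[
\frac d{d\tau}\,\E_\tau f=\E_\tau\big[f\,(\Theta_{12}-\Theta_{14}-\Theta_{32}+\Theta_{34})\big]
\]
for every function $f$ of the first two draws. By the inequality between arithmetic and geometric means,
\[
|\Theta_{ab}|\le\sqrt{28Mn/d}\;\Delta_{ab}\le\Delta_{ab}/(32T)
\]
if $C_1$ is large enough. All $\Delta_{ab}$ have the same law. H\"older's inequality, applied to each term of the exponential series, thus gives $\E_\tau[\Delta_{ab}e^{t\Delta_{12}}]\le\E_\tau[\Delta_{12}e^{t\Delta_{12}}]$ for $t\ge0$. With $t(\tau)=(2-\tau)/(8T)$, it follows that
\[
\frac d{d\tau}\,\E_\tau e^{t(\tau)\Delta_{12}}\le\Big(-\frac1{8T}+\frac4{32T}\Big)\,\E_\tau\big[\Delta_{12}e^{t(\tau)\Delta_{12}}\big]=0 .
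\]
By \eqref{eq:start}, $\E_1e^{\Delta_{12}/(8T)}\le2$. Since $0\le r_T\le\bar y_T^{-2}/2$, the event $|R_T|>\bar y_T^{-2}$ implies $\Delta_{12}\ge d/(16\bar y_T^4)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
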